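# A Short Proof that Unambiguous NTS Languages are PAC-Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark's theorem says that unambiguous non-terminally separated (NTS) languages can be PAC-learned from positive examples drawn from a PCFG on the target grammar. We give a short proof, whose only concentration argument is Chebyshev's inequality followed by a median. The proof also repairs the original. We show that the particular sample size printed there is too small for any learner, and that ours is optimal on the same examples up to a logarithmic factor.

## 1 Introduction

Distributional learning builds a grammar by identifying strings that appear in the same contexts. Clark [Cla06] gave this method a PAC guarantee for unambiguous NTS grammars. From polynomially many positive examples, a polynomial time learner finds, with high probability, a subset of the target language that carries almost all of the probability. The original proof controls four separate random events. The last of them rests on a concentration lemma for dependent samples of contexts, which is stated without proof.

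In this paper we work with whole sentences. Every production that matters is witnessed by a single sentence of large probability, so the learner needs only the substrings of such sentences. Their context distributions are ratios of ordinary expectations, and one elementary estimate both finds the substrings and compares them. Dependent samples, Chernoff bounds, the filter on norms and the graph of components all disappear. Under Clark's hypotheses we prove the learnability theorem (Theorem 1), and also his Theorem 1 as stated for his own algorithm (Theorem 2).

We do not obtain the sample size printed in [Cla06], because it is false. Section 6, which is not needed for either theorem, gives a counterexample. It also shows that the dependence on sentence length can be removed altogether.

Several ingredients come from earlier work. Lemma 1 and the division into frequent and infrequent productions are Clark's, and Proposition 2 extends to productions a remark that follows his Definition 5. The hypothesis grammar is that of Clark and Eyraud [CE05], in the form with unit productions used by Yoshinaka [Yos08]. The median of means goes back to [NY83, JVV86]. Among later papers, [LI10] reduces a larger class to Clark's theorem, and [SY16] proves PAC results for other classes under its own assumptions on the distribution. We know of no other proof of the theorem itself.

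## 2 Notation and Definitions

We write $\Sigma$ for the alphabet and $\lambda$ for the empty string. Substrings are always nonempty, and $|w|_u$ is the number of occurrences of $u$ in $w$. A *context* is a pair $(x,y)\in\Sigma^*\times\Sigma^*$.

### 2.1 Grammars

A grammar $G$ has non-terminals $V$, initial symbols $I\subseteq V$, and productions $A\to\alpha$ with $\alpha\in(V\cup\Sigma)^+$. A *yield* of $A$ is a string $u\in\Sigma^+$ with $A\Rightarrow^*u$. The yields of the initial symbols are the *sentences*, and they form the language $L(G)$. We write $u\equiv v$ if $xuy\in L(G)\iff xvy\in L(G)$ for all contexts $(x,y)$.

### 2.2 NTS Languages

**Definition 1** ([BS85]). *A grammar is NTS if, for all $A,B\in V$, the derivations $A\Rightarrow^*\alpha\beta\alpha'$ and $B\Rightarrow^*\beta$ imply $A\Rightarrow^*\alpha B\alpha'$.*

The target $G$ is NTS and unambiguous, so each sentence has exactly one derivation tree. Each non-terminal appears in the tree of some sentence.

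### 2.3 Distributions

Let $D$ be a distribution on strings with finite expected length, and let $\mathbb E$ denote expectation over $w$ drawn from $D$. For a substring $u$ of a string in the support, put

$$f_u(x,y)=D(xuy),\qquad E(u)=\sum_{x,y}f_u(x,y)=\mathbb E|w|_u,\qquad C_u=f_u/E(u).$$

We call $C_u$ the *context distribution* of $u$. Throughout, $\|\cdot\|$ is the supremum norm.

### 2.4 PCFGs

A PCFG on $G$ gives positive probabilities $\iota(S)$ to the initial symbols, and $\pi(A\to\alpha)$ to the productions of each $A$. The weight of a tree is the product of the probabilities of its productions. Let $P_A(u)$ be the total weight of the trees with root $A$ and frontier $u$. Examples are drawn independently from $D=\sum_{S\in I}\iota(S)P_S$, which is assumed to have total mass one.

Let $o_A(x,y)$ be the total weight of the trees with a root $S\in I$ and frontier $xAy$, each multiplied by $\iota(S)$. Put $e(A)=\sum_{x,y}o_A(x,y)$. This is the expected number of nodes labelled $A$ in a random tree.

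## 3 Learnability and Parameters

The NTS property enters through one identity.

**Lemma 1.** *If $u$ is a yield of $A$, then $f_u=P_A(u)\,o_A$. Hence all yields of $A$ have the same context distribution, $o_A/e(A)$.*

*Proof.* Grafting a tree for $A\Rightarrow^*u$ into a tree counted by $o_A(x,y)$ gives a tree for the sentence $xuy$, and the weights multiply. So if $xuy\notin L(G)$, both sides vanish at $(x,y)$. If $xuy\in L(G)$, the NTS property supplies a tree with frontier $xAy$. Since $xuy$ has only one tree, there is only one choice for each of the two parts, and the identity follows. ∎

The class is stratified by Clark's three parameters $\mu_1,\mu_2,\nu\in(0,1]$.

**Definition 2.** *The PCFG is*

- *$\mu_1$-distinguishable if each non-terminal $A$ has a yield $u$ with $P_A(u)>\mu_1$;*
- *$\mu_2$-reachable if each non-terminal has a yield $u$ with $\|C_u\|>\mu_2$;*
- *$\nu$-separable if $\|C_u-C_v\|\ge\nu\min(\|C_u\|,\|C_v\|)$ for all substrings $u\not\equiv v$ of sentences.*

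We assume all three. By Lemma 1, reachability says that

$$\|o_A\|>\mu_2\,e(A). \tag{1}$$

Separability gives

$$\|C_u-C_v\|<\tfrac{\nu}{2}\max(\|C_u\|,\|C_v\|)\quad\Longrightarrow\quad u\equiv v. \tag{2}$$

Indeed, if $\Delta$ is the distance and $c$ the smaller norm, the premise gives $2\Delta<\nu(c+\Delta)$, so $\Delta<\nu c$.

## 4 Algorithm

The learner cuts its sample into $r$ batches of $m$ sentences. To *estimate* an expectation, it averages within each batch and takes the median of the $r$ averages. Applied to the indicator of a string $s$, this gives $\hat D(s)$. Applied to $|w|_u$, it gives $\hat E(u)$. We put $\hat f_u(x,y)=\hat D(xuy)$ and $\hat C_u=\hat f_u/\hat E(u)$.

**Algorithm 1** (parameters $m,r,\theta,\nu$).

1. Let $W=\{w:\hat D(w)\ge2\theta\}$, and let $U$ be the set of substrings of members of $W$.
2. For $u,v\in U$, put $u\sim v$ if $\|\hat C_u-\hat C_v\|\le\frac{\nu}{5}\max(\|\hat C_u\|,\|\hat C_v\|)$.
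3. Output the grammar $\hat G$ with non-terminals $[u]$ for $u\in U$, initial symbols $[w]$ for $w\in W$, and productions
$$[a]\to a\quad(a\in\Sigma\cap U),\qquad [uv]\to[u][v]\quad(uv\in U),\qquad [u]\to[v]\quad(u\sim v).$$

**Proposition 1.** *Algorithm 1 takes time polynomial in the total length of the sample.*

*Proof.* The function $\hat D$ vanishes outside the sample. So only substrings and contexts that occur in the sample are examined, and there are quadratically many. ∎

### 4.1 Bounds

Let $\epsilon,\delta\in(0,1)$. As in [Cla06], the learner is given upper bounds $n$ on the number of non-terminals, $p$ on the number of productions, $l$ on the length of a right hand side, and $L$ on $\mathbb E\,[\,|w|(|w|+1)/2\,]=\sum_uE(u)$. Put

$$\epsilon_2=\frac{\epsilon}{n+p},\qquad \theta=\frac{\epsilon_2\,\mu_1^l\,\mu_2}{3},\qquad \gamma=\frac{\nu}{21}.$$

Let $K\ge1$ be any number such that

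$$\mathbb E\big[|w|_u^2\big]\le K\,E(u)\quad\text{whenever }E(u)\ge\theta. \tag{3}$$

This is not a further hypothesis: $K=2L/\theta$ always qualifies, because $\mathbb E[|w|^2]\le2L$. We take

$$m=\left\lceil\frac{16K}{\gamma^2\theta}\right\rceil,\qquad r=\left\lceil\log_2\frac{2L}{\theta\delta}\right\rceil\ge 2 .$$

A production is *frequent* if a random tree uses it with probability greater than $\epsilon_2$. An initial symbol $S$ is *frequent* if $\iota(S)>\epsilon_2$.

**Proposition 2.** *If $A\to\alpha$ is frequent, then $\alpha$ derives a substring of a sentence $w$ with $D(w)\ge3\theta$. Each frequent initial symbol has a yield $w$ with $D(w)\ge3\theta$.*

*Proof.* The expected number of uses of the production is $e(A)\pi(A\to\alpha)$, so this number exceeds $\epsilon_2$. Replace each non-terminal of $\alpha$ by a yield of probability greater than $\mu_1$, and call the result $u$. By Lemma 1 and (1),

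$$\|f_u\|=P_A(u)\,\|o_A\|\ge\pi(A\to\alpha)\,\mu_1^l\,\mu_2\,e(A)>3\theta .$$

A frequent initial symbol has a yield $w$ with $D(w)>\epsilon_2\mu_1\ge3\theta$. ∎

We call the sample *accurate* if

$$|\hat z-z|\le\gamma\max(z,\theta) \tag{4}$$

for each of the quantities $z=D(s)$ with $s\in\Sigma^*$, and $z=E(u)$ with $E(u)\ge\theta$.

**Proposition 3.** *The sample is accurate with probability at least $1-\delta$.*

*Proof.* Each $z$ is the mean of a variable with variance at most $Kz$. By Chebyshev's inequality, a single batch average violates (4) with probability

$$q\le\frac{Kz}{m\gamma^2\max(z,\theta)^2}\le\frac1{16}\min(1,z/\theta).$$

The median violates (4) only if at least half of the batches do, which has probability at most $2^rq^{r/2}\le2^{-r}z/\theta$. The quantities $z$ sum to at most $1+L\le2L$, so the total probability of failure is at most $2^{-r}\cdot2L/\theta\le\delta$. ∎

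**Proposition 4.** *Suppose the sample is accurate. Then $W\subseteq L(G)$, and $W$ contains every $w$ with $D(w)\ge3\theta$. Moreover, for $u,v\in U$,*

$$C_u=C_v\quad\Longrightarrow\quad u\sim v\quad\Longrightarrow\quad u\equiv v.$$

*Proof.* By (4), $W$ contains every $w$ with $D(w)\ge3\theta$ and no $w$ with $D(w)\le\theta$. So each $u\in U$ has $E(u)\ge\|f_u\|>\theta$, and (4) gives $\|\hat f_u-f_u\|\le\gamma\|f_u\|$ and $|\hat E(u)-E(u)|\le\gamma E(u)$. Therefore

$$\|\hat C_u-C_u\|=\frac{\|(\hat f_u-f_u)+(E(u)-\hat E(u))\,C_u\|}{\hat E(u)}\le\frac{2\gamma\|f_u\|}{\hat E(u)}\le\frac{2\gamma}{1-\gamma}\|\hat C_u\|\le\frac{\nu}{10}\|\hat C_u\|.$$

Let $M=\max(\|\hat C_u\|,\|\hat C_v\|)$. If $C_u=C_v$, then $\|\hat C_u-\hat C_v\|\le\nu M/5$, so $u\sim v$. If $u\sim v$, then $\|C_u-C_v\|\le2\nu M/5$, while $\max(\|C_u\|,\|C_v\|)\ge9M/10$. So (2) gives $u\equiv v$. ∎

## 5 Proof

The rest of the argument is deterministic. Let $U$ be any finite set of nonempty strings closed under substrings, let $W\subseteq U\cap L(G)$, and let $\sim$ be a relation on $U$. Form $\hat G$ as in step 3, and suppose that:

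- **(a)** $u\sim v$ implies $u\equiv v$;
- **(b)** $u\sim v$ whenever $u,v\in U$ are yields of the same non-terminal;
- **(c)** the right hand side of each frequent production derives a string in $U$, and each frequent initial symbol has a yield in $W$.

**Lemma 2.** $L(\hat G)\subseteq L(G)$.

*Proof.* Erase the brackets throughout a derivation of $\hat G$. It now starts at a member of $W$, and each step either leaves the string unchanged or replaces a substring by a congruent one. So it never leaves $L(G)$. ∎

**Lemma 3.** $D(L(G)\setminus L(\hat G))<\epsilon$.

*Proof.* We claim that if $A$ derives $w$ using only frequent productions, then $[u]\Rightarrow^*w$ for every yield $u\in U$ of $A$. We use induction on the tree of this derivation. Let its top production be $A\to X_1\cdots X_j$. By (c) there is $v=v_1\cdots v_j\in U$ with $X_i\Rightarrow^*v_i$, and by (b)

$$[u]\Rightarrow[v]\Rightarrow^*[v_1]\cdots[v_j].$$

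Each $[v_i]$ derives the part of $w$ below $X_i$, directly if $X_i$ is a letter and by induction otherwise. This proves the claim.

By the claim and (c), $\hat G$ generates every sentence whose initial symbol and productions are all frequent. Some initial symbol is frequent, since $n\epsilon_2<1$. So fewer than $n+p$ initial symbols and productions are infrequent, and each accounts for probability at most $\epsilon_2$. ∎

**Theorem 1.** *Let $G$ be an unambiguous NTS grammar, and let $D$ be given by a $\mu_1$-distinguishable, $\mu_2$-reachable and $\nu$-separable PCFG on $G$. From*

$$N=mr=O\!\left(\frac{K\,(n+p)}{\epsilon\,\mu_1^l\,\mu_2\,\nu^2}\,\log\frac{L}{\theta\delta}\right)$$

*positive examples, where one may always take $K=2L/\theta$, Algorithm 1 computes in polynomial time a grammar $\hat G$ such that, with probability at least $1-\delta$,*

$$L(\hat G)\subseteq L(G)\qquad\text{and}\qquad D(L(G)\setminus L(\hat G))<\epsilon .$$

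*Proof.* By Proposition 3 we may suppose that the sample is accurate. Proposition 4 then gives $W\subseteq L(G)$ and (a). With Lemma 1 it gives (b), and with Proposition 2 it gives (c). Apply Lemmas 2 and 3, and Proposition 1 for the running time. ∎

The same two lemmas cover Clark's algorithm PACCFG. There, $U$ consists of the strings that occur in at least $m_0$ examples, for a threshold $m_0$, and $W$ consists of the examples that lie in $U$. Let $\tilde C_u$ be the empirical distribution of the contexts of $u$, and let $\mu_3=\nu\mu_2/16$. PACCFG puts $u\sim v$ when $\|\tilde C_u\|,\|\tilde C_v\|>\mu_2/2$ and $\|\tilde C_u-\tilde C_v\|<2\mu_3$. Its output is $\hat G$ with the non-terminals in each component of $\sim$ merged. Since $\sim$ is symmetric, merging does not change the language. A sample that is *good* in Clark's sense satisfies, by definition, condition (c) and $\|\tilde C_u-C_u\|<\mu_3$ for all $u\in U$.

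**Theorem 2** (Theorem 1 of [Cla06]). *On a good sample, the language output by PACCFG is contained in $L(G)$ and has error less than $\epsilon$.*

*Proof.* If $u\sim v$, then $\|C_u\|,\|C_v\|>\mu_2/4$ and $\|C_u-C_v\|<4\mu_3=\nu\mu_2/4$, so separability gives (a). Yields of the same non-terminal share a context distribution of norm greater than $\mu_2$, which gives (b). Apply Lemmas 2 and 3. ∎

## 6 Discussion

Up to logarithmic factors, the sample size in equation (12) of [Cla06] is $(n+p)/(\epsilon\mu_1^l\mu_2^2\nu^2)$. Theorem 1 matches or improves this whenever $K=O(1/\mu_2)$, for instance when no substring occurs more than a constant number of times in a sentence. In general our bound is larger, and it is polynomial rather than logarithmic in $L$. We consider these two differences in turn.

### 6.1 The Printed Sample Size

**Proposition 5.** *Let $k\ge2$, and take $n=k+4$, $p=3k+4$, $l=4$, $L=5$, $\mu_1=\mu_2=\nu=1/5$ and $\epsilon=\delta=1/16$. Any learner with the guarantee of Theorem 1 needs more than $k^2$ examples.*

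For these parameters the printed sample size is $O(k\log k)$, while Theorem 1 gives $O(k^2\log k)$.

*Proof.* Let $q_0=1/2$ and $q_1=\dots=q_k=q=1/(2k)$. Define a distribution on two-letter strings by $D_0(a_ib_j)=q_iq_j$. For $1\le g,h\le k$, obtain $D_{gh}$ from $D_0$ by moving the mass $q^2$ of $a_gb_h$ to the string

$$w_{gh}=c_k\,a_gb_h\,c_{k-1}\,a_gb_h\cdots c_1\,a_gb_h\,c_0 .$$

This distribution is given by a PCFG with initial symbols $S$ and $T_k$, and productions

$$S\to AB\mid a_gB\mid Ab_h,\qquad A\to a_i\ \ (i\ne g),\qquad B\to b_j\ \ (j\ne h),$$

$$T_0\to c_0,\qquad T_i\to c_i\,a_gb_h\,T_{i-1}\ \ (1\le i\le k).$$

Here $\iota(T_k)=q^2$. The productions of $S$ have probabilities proportional to $1-q,\,q,\,q$, and those of $A$ and $B$ have probabilities proportional to $q_i$ and $q_j$.

The grammar is unambiguous. It is NTS, because a string derivable from a non-terminal occurs in a sentential form only where that non-terminal produced it. The yields $a_0$, $b_0$, $a_0b_0$ and the unique yields of the $T_i$ witness distinguishability and reachability. The expected number of substrings is at most $3+q^2(3k+1)(3k+2)/2<5$.

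For separability we need only consider distinct strings that share a context. If that context is $(\lambda,\lambda)$, they are congruent, since no sentence is a proper substring of another. Otherwise they complete two sentences with the same first or last letter, so they are two of the $a_i$ or two of the $b_j$. The $a_i$ with $i\ne g$ are congruent to each other, and $\|C_{a_i}\|=C_{a_i}(\lambda,b_0)=1/2$. On the other hand $E(a_g)=q-q^2+kq^2\ge5q/4$, so $C_{a_g}(\lambda,b_0)\le2/5$. The gap is at least $1/10=\nu/2$, as required. The same holds for the $b_j$.

Now suppose that a learner uses at most $k^2$ examples, and run it on $D_0$. Replacing each example $a_gb_h$ by $w_{gh}$ gives a sample from $D_{gh}$, and changes the sample with probability at most $k^2q^2=1/4$. So for each $(g,h)$, the hypothesis meets the guarantee for $D_{gh}$ with probability at least $11/16$.

Let $X$ count the strings $a_gb_h$ with $g,h\ge1$ that the hypothesis generates. The guarantee for $D_{gh}$ excludes $a_gb_h$, so $X$ has mean at most $5k^2/16$. The guarantee for $D_{11}$ forces $X\ge k^2-1-\epsilon/q^2\ge k^2/2$, so $X$ has mean at least $11k^2/32$. This is a contradiction. ∎

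The faulty step in [Cla06] is the assertion, in the proof of its Proposition 5, that sampled contexts are negatively associated. In our example, the $k$ contexts of $a_g$ in $w_{gh}$ are observed all together or not at all.

### 6.2 Dependence on Length

At the price of a polynomial of higher degree, $L$ can be dropped. Only the estimates and the test in step 2 have to change.

We use two standard inequalities. By Kolmogorov's inequality, a martingale that starts at $0$, and whose increments have total variance $\sigma^2$, ever leaves $[-s,s]$ with probability at most $\sigma^2/s^2$. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [Mas90], the empirical distribution function of $N$ independent draws of a real variable is uniformly within $s$ of the true one, except with probability at most $2e^{-2Ns^2}$.

**Proposition 6.** *The guarantee of Theorem 1 can be met in polynomial time with a sample whose size is independent of $L$ and polynomial in $n$, $l$, $1/\theta$, $1/\nu$ and $\log(1/\delta)$.*

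*Proof.* Put $\Lambda=nl/\mu_2$, $d=\lceil\Lambda/\theta\rceil$, $\eta=\gamma\theta$ and $t=\lceil81d^4/\eta\rceil$.

*Counting nodes.* Let $Y\subseteq\Sigma^+$ be closed under superstrings, and let $J(w)$ count the non-terminal nodes in the tree of $w$ whose yield lies in $Y$. Placing the yields of $A$ in its most probable context gives $D(Y)\ge\mu_2e(A)P_A(Y)$, by Lemma 1 and (1). Since $\mathbb EJ=\sum_Ae(A)P_A(Y)$, we have

$$l\,\mathbb EJ\le\Lambda\,D(Y). \tag{5}$$

Taking $Y=\Sigma^+$ gives $\mathbb E|w|\le\Lambda$. So the sentences of probability at least $\theta$ have total length at most $d$. Their substrings form a set $U^*$ of at most $d^2$ strings, each of length at most $d$.

*A bounded statistic.* For $u,v\in U^*$ and $\rho\in\{1/t,2/t,\dots,1\}$, put $Z(w)=|w|_u-\rho|w|_v$. Let $Y$ be the set of strings that have a substring $y$ with $|Z(y)|>t$, and put

$$Q=\big|\mathbb E[Z\,\mathbf 1_{w\notin Y}]\big|+2t\Lambda\,D(Y).$$

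For a sentence $w\in Y$, take the children of the nodes counted by $J$ that are not themselves counted. They cut $w$ into at most $lJ(w)$ pieces, none of them in $Y$. Each cut is crossed by fewer than $d$ occurrences of $u$, and fewer than $d$ of $v$. So $|Z(w)|\le(t+d)\,lJ(w)\le2t\,lJ(w)$, and (5) gives

$$|\mathbb EZ|\le Q\le|\mathbb EZ|+4t\Lambda\,D(Y). \tag{6}$$

*Yields of one non-terminal.* For such a pair, Lemma 1 lets us order $u,v$ so that $f_u=\rho_0f_v$ with $\rho_0\le1$. Choose $\rho$ within $1/t$ of $\rho_0$, so that $|\mathbb EZ|\le\Lambda/t$. Pad $w$ with blanks, and put

$$\xi_i=\mathbf 1[u\text{ starts at position }i]-\rho_0\,\mathbf 1[v\text{ starts at position }i].$$

Summing $f_u=\rho_0f_v$ over right contexts shows that $\xi_i$ has mean zero given the first $i-1$ letters. Also, $\xi_i$ is determined by the first $i+d-1$ letters. So the partial sums of the $\xi_i$ along each residue class modulo $d$ form a martingale. The variances of all the $\xi_i$ sum to at most $\mathbb E|w|\le\Lambda$.

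For a substring $y$ of $w$, the value $Z(y)$ is within $d+|w|/t$ of the sum of the $\xi_i$ over the positions of $y$. As $d\le t/4$, it follows that $w\notin Y$ whenever $|w|\le t^2/4$ and all $d$ martingales stay within $t/(4d)$ of zero. Markov's and Kolmogorov's inequalities give $D(Y)\le(4+16d^2)\Lambda/t^2$. By (6), $Q\le81d^4/t\le\eta$.

*The learner.* Draw $N=\lceil8(t\Lambda/\eta)^2\ln(6d^4t/\delta)\rceil$ examples, and let $\hat D$ and $\hat Q$ now be the plain empirical versions of $D$ and $Q$. Apply the DKW inequality with $s=\eta/(4t\Lambda)$ to a numbering of $\Sigma^*$, and to the at most $2d^4t$ variables $Z\mathbf 1_{w\notin Y}$ and $2t\Lambda\mathbf 1_{w\in Y}$. Each of the latter ranges over an interval of length at most $2t\Lambda$, so its mean is estimated to within $\eta/2$. Hence, with probability at least $1-\delta$, we have $\|\hat D-D\|\le\eta$, and $|\hat Q-Q|\le\eta$ for all $u,v\in U^*$ and all $\rho$.

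Define $W$ and $U$ by step 1. Then $W\subseteq L(G)$ and $U\subseteq U^*$, and (c) holds by Proposition 2. Put $u\sim v$ if, for some order of the pair and some $\rho$,

$$\hat Q\le2\eta\qquad\text{and}\qquad\|\hat f_u-\rho\hat f_v\|\le3\eta .$$

Yields of one non-terminal pass this test, since $Q\le\eta$ and $1/t\le\eta$. This gives (b). A pair that passes has $\|f_u-\rho f_v\|\le5\eta$ and, by (6), $|E(u)-\rho E(v)|\le3\eta$. Therefore

$$E(u)\,\|C_u-C_v\|=\|(f_u-\rho f_v)+(\rho E(v)-E(u))\,C_v\|\le8\eta<\tfrac{\nu}{2}\theta\le\tfrac{\nu}{2}E(u)\,\|C_u\|,$$

and (2) gives (a). Lemmas 2 and 3 complete the proof. ∎

Two limitations of the original theorem remain: the grammar must be unambiguous, and the bounds are polynomial in $\mu_1^{-l}$ rather than in $l$ and $1/\mu_1$.
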